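# Separating Stiffness From Dimension in Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leapfrog step size in Hamiltonian Monte Carlo must shrink with both the largest curvature of the target and its dimension $d$, and the two penalties multiply. We show that this can be avoided for potentials whose Hessian is bounded by $L$ and is $\gamma$-Lipschitz in the Frobenius norm. For every such target, and every symmetric splitting integrator with step size at most $L^{-1/2}$, the stationary rejection probability is bounded by the error of the integrator on Gaussians plus a term that involves $\gamma$ but not $L$. An explicit integrator with sinusoidal weights makes the first term negligible. If the target is also log-concave, with Poincaré constant $1/m$, the resulting Metropolis-adjusted sampler mixes from a warm start in
$$\widetilde O\big(\sqrt{L/m}+\gamma^{1/2}m^{-3/4}d^{1/4}\big)$$
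gradient evaluations. The best previous bound for a Metropolis-adjusted Hamiltonian sampler under this smoothness assumption multiplies both terms by $d^{1/4}$.

---

Hamiltonian Monte Carlo (Duane et al., 1987; Neal, 2011) proposes distant states by integrating Hamilton's equations numerically, and corrects the error with a Metropolis test. Its cost is set by the largest step size that survives this test. Stability asks only that the step resolve the stiffest direction of the target. Acceptance usually asks for much more, because the energy error accumulates over all directions.

Beskos et al. (2013) quantified the second requirement for product targets. Betancourt, Byrne and Girolami (2014) sought a criterion for any target and any symplectic integrator. Their expansion gathers the dependence on the target into one unspecified constant, so it does not say which features of a target are expensive, or which can be removed by a better integrator. Blanes, Casas and Sanz-Serna (2014) proposed designing integrators by their error on Gaussians. This works well in experiments on other targets (Calvo, Sanz-Alonso and Sanz-Serna, 2021), but we know of no general guarantee for it.

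Non-asymptotic results are available for leapfrog. With $L$, $\gamma$ and $m$ as above, write $\kappa=L/m$ for the stiffness and $\eta=\gamma/m^{3/2}$ for the anharmonicity. From a warm start, Chen, Gatmiry and Jiang (2023) obtained the cost $\widetilde O((\kappa+\eta^{2/3})d^{1/4})$ under isoperimetry, where $\widetilde O$ hides logarithms. For strongly convex potentials, Bou-Rabee (2026) obtained $\widetilde O(\sqrt{\kappa d}+\eta^{1/2}d^{3/4})$ with a weaker norm on the Hessian. Oberdörster (2026) obtained $\widetilde O((\sqrt\kappa+\sqrt\eta)\,d^{1/4})$ for a version with partial momentum refreshment. Even at $\eta=0$ the product $\sqrt\kappa\,d^{1/4}$ remains, as it does in the Gaussian analysis of Apers, Gribling and Szilágyi (2024).

Here we remove the product. For log-concave targets with a bounded, Frobenius-Lipschitz Hessian, we prove the warm-start cost
$$\widetilde O\big(\sqrt\kappa+\sqrt\eta\;d^{1/4}\big).$$
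Only the weights of the integrator change. Unlike split Hamiltonian Monte Carlo (Shahbaba et al., 2014), the method needs no Gaussian approximation to the target.

We begin by describing splitting integrators and their cost. We then decompose their error into a Gaussian part and an anharmonic part, and choose weights that suppress the former. The same decomposition bounds the mixing time and yields a step size criterion, whose limitations we discuss last.

## 1. Measuring The Cost of a Splitting Integrator

Let $\pi\propto e^{-V}$ be a probability distribution on $\mathbb R^d$. We call it *$(L,\gamma)$-regular* if $V\in C^3$ and, for all $x$ and $y$,
$$\|\nabla^2V(x)\|_{\rm op}\le L,\qquad \|\nabla^2V(x)-\nabla^2V(y)\|_F\le\gamma|x-y|.$$
This is the smoothness assumption of Chen, Gatmiry and Jiang (2023). It requires neither convexity nor independence. The Hamiltonian is $H(q,p)=V(q)+|p|^2/2$, and the canonical distribution is $\mu\propto e^{-H}$. We abbreviate $z=(q,p)$, $g=\nabla V(q)$ and $A=\nabla^2V(q)$.

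A *symmetric splitting integrator* has an odd number $K$ of real weights, with
$$b_k=b_{K+1-k},\qquad \sum_{k\text{ odd}}b_k=\sum_{k\text{ even}}b_k=1.$$
One step $\Theta_\epsilon$ applies, for $k=1,\dots,K$ in turn,
$$p\leftarrow p-\epsilon b_k\nabla V(q)\quad(k\text{ odd, a kick}),\qquad q\leftarrow q+\epsilon b_kp\quad(k\text{ even, a drift}).$$
It costs $(K-1)/2$ new gradients. Leapfrog has weights $(\frac12,1,\frac12)$. Throughout, $C$ and $c$ are positive constants that depend only on $B=\sum|b_k|$. For positive weights $B=2$, so the constants are absolute, whatever the value of $K$.

A transition draws $p\sim\mathcal N(0,I)$, takes $N$ steps, and accepts the new position with probability $\min(1,e^{\Delta})$, where $\Delta=H-H\circ\Theta_\epsilon^N$. It is reversible for $\pi$. With the average acceptance probability
$$a=\mathbb E_\mu[\min(1,e^{\Delta})],$$
the stationary cost per accepted proposal is of order $KN/a$.

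The substitution $q\mapsto q/\epsilon$ sets the step size to one and replaces $(L,\gamma,m)$ by $(\epsilon^2L,\epsilon^3\gamma,\epsilon^2m)$. We use these *step units* in most of the proofs.

## 2. Decomposing The Hamiltonian Error

In this section we bound $a$ without using a modified Hamiltonian. The longer proofs are collected in Appendix A. A reader who wants only the algorithm needs the weights (3) and Section 3.

### 2.1 The Gaussian Defect

For $V(q)=\lambda q^2/2$ in one dimension, the step $\Theta_1$ is linear and has determinant one. By symmetry its matrix has the form
$$\begin{pmatrix}\alpha(\lambda)&\beta(\lambda)\\-\lambda\big(\beta(\lambda)-D(\lambda)\big)&\alpha(\lambda)\end{pmatrix}\tag{1}$$
for polynomials $\alpha$, $\beta$ and $D$. It conserves energy exactly when $D(\lambda)=0$. We define the *Gaussian defect* by
$$\rho(x)=x\max_{|\lambda|\le x^2}\big(|D(\lambda)|+|\lambda D'(\lambda)|\big).$$
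It depends only on the weights, and for leapfrog it equals $x^3/2$. The error of one step on a general target will be measured by
$$\sigma=\sqrt d\,\big(\rho(\epsilon\sqrt L)+\gamma\epsilon^3\big).\tag{2}$$

### 2.2 The Generator of a Step

Work in step units. As $t$ runs from $0$ to $1$, the maps $\Theta_t$ join the identity to one full step. They form the flow of the time-dependent vector field
$$Y_t=(\partial_t\Theta_t)\circ\Theta_t^{-1},$$
which is divergence-free because each $\Theta_t$ preserves volume. In high dimensions $Y_t$ can be far from the Hamiltonian field $(p,-g)$. It is close, however, to another field that conserves $H$.

**Lemma 1.** *Let $\pi$ be $(L,\gamma)$-regular with $L\le1$, and consider a symmetric splitting integrator with $\epsilon=1$. For each $t\in[0,1]$ there is a polynomial $\Lambda_t$ such that*
$$Y_t=Z_t+R_t,\qquad Z_t=\big(\Lambda_t(A)\,p,\,-\Lambda_t(A)\,g\big),$$
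*with the following properties.*

*(i) $\|\Lambda_t(A)-I\|_{\rm op}\le CL$, and $\|\nabla(\Lambda_t(A)w)\|_F\le C\gamma|w|$ for every fixed $w\in\mathbb R^d$.*

*(ii) The function $F_t=|R_t|+|Y_t\cdot\nabla H|$ satisfies $\mu(F_t>C\sigma\ell^{3/2})\le e^{-\ell}$ for every $\ell\ge1$.*

The matrix $\Lambda_t(A)$ records the phase error of the integrator: it changes the speed of each local normal mode. Because it is symmetric, $Z_t\cdot\nabla H=0$.

### 2.3 The Average Acceptance Probability

Interpolate a numerical trajectory by setting $z_{n+t}=\Theta_t\Theta_1^nz_0$ for integers $n\ge0$ and $0\le t\le1$. Extend $Y_t$, $Z_t$, $R_t$ and $F_t$ periodically in $t$. Then $\dot z_t=Y_t(z_t)$ at non-integer times, and each map $z_0\mapsto z_t$ is a volume-preserving bijection.

**Theorem 2.** *Let $\pi$ be $(L,\gamma)$-regular, and consider a symmetric splitting integrator with $\epsilon\sqrt L\le1$. For every $d$ and $N$,*
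$$1-a\le CN\sqrt d\,\big(\rho(\epsilon\sqrt L)+\gamma\epsilon^3\big),$$
*where $C$ depends only on $\sum|b_k|$.*

*Proof.* Use step units, and normalize $H$ so that $e^{-H}$ integrates to one. By volume preservation,
$$1-a=\frac12\int\big|e^{-H(z_N)}-e^{-H(z_0)}\big|\,dz_0\le\frac12\int_0^N\!\!\int|Y_t\cdot\nabla H|(z_t)\,e^{-H(z_t)}\,dz_0\,dt .$$
The inner integral equals $\mathbb E_\mu|Y_t\cdot\nabla H|$, which is at most $C\sigma$ by Lemma 1(ii). ∎

For leapfrog the bound is $CN\epsilon^3(L^{3/2}+\gamma)\sqrt d$, without the terms of order $\epsilon^5d$ and $\epsilon^7d^{3/2}$ that appear in Lemma 3 of Chen, Gatmiry and Jiang (2023). More importantly, the curvature $L$ enters only through the Gaussian defect. Whatever an integrator gains on Gaussians therefore carries over to every regular target, until the anharmonic term takes over.

### 2.4 Suppressing The Gaussian Defect

For odd $K\ge3$, define the *sine integrator* by
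$$b_k=2\sin\frac{\pi}{2K}\,\sin\frac{(2k-1)\pi}{2K},\qquad k=1,\dots,K.\tag{3}$$
The case $K=3$ is leapfrog. Up to scale, these are the element values of the maximally flat, or Butterworth, ladder filter (Bennett, 1932). The next lemma is the flatness of that filter in our notation, and we include a short proof.

**Lemma 3.** *The weights (3) are positive and define a symmetric splitting integrator with*
$$\rho(x)=(K+1)\Big(x\sin\frac{\pi}{2K}\Big)^K .$$
*In particular, $\rho(x)\le K^{-K}$ for $x\le1/4$.*

**Corollary 4.** *Let $\pi$ be $(L,\gamma)$-regular, $\tau>0$ and $0<\delta<1$. A sine integrator reaches time $\tau$ with $a\ge1-\delta$ using*
$$N\le C\Big(1+\tau\sqrt L+(\gamma\tau^3/\delta)^{1/2}d^{1/4}\Big)$$
*steps of $K\le C\log(2Nd/\delta)$ stages each.*

*Proof.* If $\epsilon=\tau/N$ and $N\ge4\tau\sqrt L$, then Theorem 2 and Lemma 3 give $1-a\le C\sqrt d\,(NK^{-K}+\gamma\tau^3N^{-2})$. Choose $N$, and then $K$, so that each term is at most $\delta/2$. ∎

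## 3. Bounding The Mixing Time and The Step Size Criterion

Accepted proposals are useful only if they explore the target. Suppose now that $V$ is convex and that $\pi$ satisfies the Poincaré inequality
$$m\operatorname{Var}_\pi f\le\mathbb E_\pi|\nabla f|^2.\tag{4}$$
Necessarily $m\le L$. Strong convexity with constant $m$ implies (4) but is not required.

As usual, we randomize the integration time to avoid resonances. Let $P$ be the kernel that does the following.

- With probability $1/2$, it stays in place.
- With probability $1/4$, it makes a Metropolis-adjusted transition with $n$ steps of size $\epsilon$, where $n$ is uniform on $\{0,\dots,N-1\}$.
- With probability $1/4$, it makes a Metropolis-adjusted transition with one step whose size is uniform on $[0,\epsilon]$.

**Lemma 5.** *There is an absolute constant $c_0>0$ with the following property. Let $\pi$ be $(L,\gamma)$-regular and log-concave and satisfy (4), and consider a symmetric splitting integrator with positive weights. If $0<s<1/2$ and*
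$$\epsilon^2L\le c_0,\qquad N\epsilon\sqrt m\ge10,\qquad N\sigma\log^{3/2}(e/s)\le c_0,$$
*then every measurable $E$ with $s\le\pi(E)\le1/2$ satisfies*
$$\int_EP(q,E^c)\,\pi(dq)\ge\frac{\pi(E)}{512}.$$

**Theorem 6.** *There is an absolute constant $c_1>0$ with the following property. Let $\pi$ be $(L,\gamma)$-regular and log-concave and satisfy (4), and put $\kappa=L/m$ and $\eta=\gamma/m^{3/2}$. Given $M\ge1$ and $0<\delta<1$, set $\ell=\log(2eM/\delta)$ and*
$$\epsilon=c_1\min\Big\{\frac1{\sqrt L},\ \frac{m^{1/4}}{\gamma^{1/2}d^{1/4}\ell^{3/4}}\Big\},\qquad N=\Big\lceil\frac{10}{\epsilon\sqrt m}\Big\rceil .\tag{5}$$
*Use the sine integrator with the least odd $K\ge3$ such that $K^K\ge N\sqrt d\,\ell^{3/2}/c_1$.*

*Then, from any initial distribution with density at most $M$ relative to $\pi$, the chain $P$ is within $\delta$ of $\pi$ in total variation after $C\ell$ transitions. The number of gradient evaluations is at most*
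$$CK\ell\,\big(\sqrt\kappa+\sqrt\eta\;d^{1/4}\ell^{3/4}\big),\qquad\text{where } K\le C\log(Nd\ell).$$

*Proof.* Take $c_1=\min(1/4,c_0/12)$ and $s=\delta/(2M)$, so that $\ell=\log(e/s)$. Since $N\le11/(\epsilon\sqrt m)$, Lemma 3 gives
$$N\sigma\ell^{3/2}\le N\sqrt d\,\ell^{3/2}K^{-K}+11\,\gamma\epsilon^2\sqrt{d/m}\;\ell^{3/2}\le c_1+11c_1^2\le c_0 .$$
Hence Lemma 5 applies.

We use the following result of Lovász and Simonovits (1993). Suppose that a lazy reversible chain has stationary flow at least $\Phi\,\pi(E)$ out of every set with $s<\pi(E)\le1/2$. If its initial density is at most $M$, then its total variation distance from $\pi$ after $k$ transitions is at most $Ms+M(1-\Phi^2/2)^k$.

With $\Phi=1/512$, this is at most $\delta$ for $k=C\ell$. Each transition uses at most $KN$ gradients, and (5) gives $N\le C(\sqrt\kappa+\sqrt\eta\,d^{1/4}\ell^{3/4})$. ∎

In the criterion (5), curvature contributes only a stability condition, while the dimension is paired only with the third derivative. The next bound shows that no choice of leapfrog step size achieves this uniformly, even if it is redrawn at every transition. It is in the spirit of Lee, Shen and Tian (2021), and we include it to make the comparison rigorous.

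**Proposition 7.** *Let $\kappa\ge4$ and $d\ge3$. Fix a distribution for the step size and the number of steps, and run Metropolis-adjusted leapfrog with an independent draw from it at each transition. There are a Gaussian target with Hessian spectrum in $[1,\kappa]$, and an initial density at most $7$, for which reaching total variation distance $1/4$ takes at least $c\sqrt\kappa\,d^{1/4}$ gradient evaluations in expectation.*

On all of these targets, the single tuning in Theorem 6 costs $\widetilde O(\sqrt\kappa)$. It retains that cost on non-Gaussian targets as long as $\eta\le\kappa/\sqrt d$.

For example, consider a regression posterior
$$V(q)=\tfrac12\,q\cdot A_0q+\sum_{j=1}^n\psi_j(x_j\cdot q),$$
where $A_0\succeq0$, and each $\psi_j\in C^3$ is convex, with $\psi_j''$ bounded and $|\psi_j'''|\le1$. Let $X$ be the design matrix. The inequality $\|X^{\top}\operatorname{diag}(y)X\|_F\le\|X\|_{\rm op}|y|\max_j|x_j|$ gives $\gamma\le\|X\|_{\rm op}^2\max_j|x_j|$, however stiff the prior $A_0$ is. If $|x_j|^2\le Cd$, $\|X\|_{\rm op}^2\le Cn$ and $m\ge cn$, the warm-start cost is $\widetilde O(\sqrt\kappa+(d^2/n)^{1/4})$.

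## 4. Limitations of the Step Size Criterion

The derivative bounds are global. They exclude funnel-shaped hierarchical models, for which the divergence diagnostics of Betancourt, Byrne and Girolami (2014) remain necessary. Theorem 2 concerns stationarity. Theorem 6 also needs log-concavity, a warm start, and known bounds on $L$, $\gamma$ and $m$. We have not optimized the constants, and we report no experiments.

We do not prove that the term $\sqrt\eta\,d^{1/4}$ is optimal. Our argument adds the errors of successive steps and ignores any cancellation between them. Up to logarithms, the bound is never worse than that of Oberdörster (2026), but it is smaller only when $\eta\ll\kappa$.

For large $\eta$, other kinds of sampler can do better. Chen, Chewi, Lu and Zhang (2026a) obtain $\widetilde O(\sqrt\kappa\,d^{1/4})$ from a warm start with no regularity of the Hessian. Smaller powers of $d$ are known at the price of a larger power of $\kappa$ (Chen, Chewi, Lu and Zhang, 2026b), or for bounded $\kappa$ with unrestricted computation (OpenAI, 2026).

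## 5. Conclusions and Future Work

On regular targets, the rejection probability of a splitting integrator is controlled by its error on Gaussians and by the third derivative of the potential. The Gaussian error can be suppressed at logarithmic cost. For log-concave targets started warm, this leaves a sampler in which stiffness is no longer multiplied by a power of the dimension.

It would be useful to obtain the same cost from a cold start, and to extend Lemma 5 to samplers that select a state from the whole trajectory. Another question is how to adapt $\epsilon$ and $K$ together from observed energy errors.

## A. Proofs

### A.1 The Generator of a Step

**Proof of Lemma 1.** Fix $t$ and drop it from the notation where possible. Write $\rho=\rho(\sqrt L)$ and
$$S(z)=\big(|g|^2/L+|p|^2\big)^{1/2}.$$
Since $L\le1$, the function $S$ is $1$-Lipschitz and $|\nabla H|\le S$.

*Step 1: an exact matrix representation.* Put $z_K=z$, and obtain $z_{k-1}$ from $z_k=(q_k,p_k)$ by undoing stage $k$ of $\Theta_t$. Each map $z\mapsto z_k$ is $e^B$-Lipschitz. Let $A_k$ be the average of $\nabla^2V$ over the segment from $q_{k-1}$ to $q_k$, which for a kick is a single point.

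Let $J_k$ be the Jacobian of stage $k$. Its vector field is $\Pi_k\nabla H$, and $\nabla H(z_{k-1})=T_k\nabla H(z_k)$, where
$$\text{kick:}\quad J_k=\begin{pmatrix}I&0\\-tb_kA_k&I\end{pmatrix},\quad \Pi_k=\begin{pmatrix}0&0\\-I&0\end{pmatrix},\quad T_k=\begin{pmatrix}I&0\\tb_kI&I\end{pmatrix},$$
$$\text{drift:}\quad J_k=\begin{pmatrix}I&tb_kI\\0&I\end{pmatrix},\quad \Pi_k=\begin{pmatrix}0&I\\0&0\end{pmatrix},\quad T_k=\begin{pmatrix}I&-tb_kA_k\\0&I\end{pmatrix}.$$
The chain rule gives $Y=\mathsf Y(A_1,\dots,A_K)\nabla H(z)$, with
$$\mathsf Y(A_1,\dots,A_K)=\sum_kb_k\,J_K\cdots J_{k+1}\,\Pi_k\,T_{k+1}\cdots T_K .$$
For arguments of operator norm at most one, $J_j$ and $T_j$ have norm at most $1+|b_j|$. Each is affine in $A_j$, with coefficient at most $|b_j|$. Changing one factor at a time therefore gives
$$\|\mathsf Y(A_1,\dots,A_K)-\mathsf Y(A_1',\dots,A_K')\|\le C\max_k\|A_k-A_k'\|\tag{6}$$
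in both the operator and the Frobenius norm.

Regularity and the symmetry of $\nabla^3V$ give $\|\nabla^3V[w,\cdot,\cdot]\|_F\le\gamma|w|$. Hence $\|\nabla_z(A_kw)\|_F\le C\gamma|w|$ for fixed $w$. By the product rule, for fixed $w\in\mathbb R^{2d}$,
$$\|\nabla(\mathsf Yw)\|_F+\|\nabla(\mathsf Y^{\top}w)\|_F\le C\gamma|w|.\tag{7}$$
The same bound holds for the frozen matrix $\mathsf Y_0=\mathsf Y(A,\dots,A)$, and so for $\mathsf N=\mathsf Y-\mathsf Y_0$. Also $|q_k-q|\le\sum_j|b_j||p_j|\le CS$, so (6) gives
$$\|\mathsf N\|_F\le C\gamma S.\tag{8}$$

*Step 2: the frozen matrix.* The four blocks of $\mathsf Y_0$ are polynomials in $A$, which we can identify on $V=\lambda q^2/2$ with $\lambda\neq0$. There $\Theta_t$ has the form (1), with entries
$$\alpha_t=\alpha(t^2\lambda),\qquad\beta_t=t\beta(t^2\lambda),\qquad D_t=tD(t^2\lambda).$$
Compute $\dot\Theta_t\Theta_t^{-1}$, where dots denote $t$-derivatives, and use the derivative of $\alpha_t^2+\lambda\beta_t(\beta_t-D_t)=1$. With $g=\lambda q$, the result is
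$$Y=(\Lambda p,\,-\Lambda g)+(e_1g,\ e_2g-\lambda e_1p),$$
$$\Lambda=\alpha_t\dot\beta_t-\dot\alpha_t\beta_t,\qquad e_1=\tfrac12(\beta_t\dot D_t-\dot\beta_tD_t),\qquad e_2=\alpha_t\dot D_t-\dot\alpha_tD_t .$$
Thus $\Lambda(A)$ is the upper right block of $\mathsf Y_0$, and $\Lambda(0)=1$. Part (i) follows from (6) and (7).

For $|\lambda|\le L$, the functions $\alpha_t$, $\beta_t$ and their $t$-derivatives are bounded by $C$, and $|D_t|+|\dot D_t|\le2\rho/\sqrt L$. So $|e_1|+|e_2|\le C\rho/\sqrt L$. The remainder is
$$R=\mathsf G\nabla H+\mathsf N\nabla H,\qquad \mathsf G=\begin{pmatrix}e_1(A)&0\\e_2(A)&-Ae_1(A)\end{pmatrix}.$$
The matrix $\mathsf G$ satisfies (7), because $\mathsf Y_0$ and $\Lambda(A)$ do. Moreover $\|\mathsf G\nabla^2H\|_F\le C\rho\sqrt d$. Together with (7) and (8), this gives
$$|\mathsf G\nabla H|\le C\rho S,\qquad |R|\le C(\rho+\gamma S)S,\qquad\|\nabla R\|_F\le C(\rho\sqrt d+\gamma S).\tag{9}$$
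The pointwise bound on $|R|$ is too large by a factor $\sqrt d$. We recover this factor by averaging.

*Step 3: an exponential inequality.* For a vector field $W$ on $\mathbb R^{2d}$, write $\nabla^*W=W\cdot\nabla H-\operatorname{div}W$. If $W$ is $C^1$ and $\|\nabla W\|_F\le1/2$ everywhere, then
$$\mathbb E_\mu\exp\big(\nabla^*W-\tfrac12|W|^2\big)\le2.\tag{10}$$
This is a standard change of variables; compare Ramer (1974). The map $z\mapsto z-W(z)$ is a diffeomorphism, so $\mathbb E_\mu[e^{H(z)-H(z-W)}\det(I-\nabla W)]=1$. Now use
$$H(z)-H(z-W)\ge W\cdot\nabla H-\tfrac12|W|^2,\qquad\log\det(I-\nabla W)\ge-\operatorname{div}W-\|\nabla W\|_F^2 .$$

Constant shifts similarly give $\mathbb E_\mu\exp(w\cdot(g/\sqrt L,\,p))\le e^{|w|^2/2}$. Averaging over $w\sim\mathcal N(0,I/2)$ yields $\mathbb E_\mu e^{S^2/4}\le2^d$. Hence, with $r=\sqrt{8d\ell}$,
$$\mu(S\ge r)\le e^{-\ell}.$$

*Step 4: the size of $R$.* Define $y(z)$ by $y\cdot w=\operatorname{div}(\mathsf N^{\top}w)$. By (7), $|y|\le C\gamma\sqrt d\le C\sigma$. The vector $X=\mathsf N\nabla H-y$ satisfies $w\cdot X=\nabla^*(\mathsf N^{\top}w)$.

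Let $\xi$ be uniform on $\{-1,1\}^{2d}$. For small $c$, the field $W=(c/\sigma)\mathsf N^{\top}\xi$ meets the hypothesis of (10). Therefore
$$\mathbb E_\mu\mathbb E_\xi\exp\Big(\frac c\sigma\,\xi\cdot X-\frac{c^2}{2\sigma^2}|\mathsf N^{\top}\xi|^2\Big)\le2 .$$
Fix $z$ with $S<r$. By the Paley–Zygmund inequality and symmetry, $\xi\cdot X\ge|X|/2$ with probability at least $3/32$. By Markov's inequality and (8), $|\mathsf N^{\top}\xi|^2\le32\|\mathsf N\|_F^2\le C\sigma^2\ell$ with probability at least $31/32$. Both hold with probability at least $1/16$, so
$$\mathbb E_\mu\big[\mathbf 1_{S<r}\,e^{c|X|/(2\sigma)}\big]\le32e^{C\ell}.$$
Combining this with the first bound in (9), the event
$$\mathcal G=\{S<r,\ |R|\le C\sigma\ell\}$$
has probability at least $1-2e^{-\ell}$.

*Step 5: the rate of change of the energy.* Define $v(q)$ by $v\cdot w=\operatorname{div}_q(\Lambda(A)w)$. By part (i), $|v|\le C\sigma$. We have $\operatorname{div}Y=0$, $Z\cdot\nabla H=0$ and $\operatorname{div}Z=v\cdot p$. Hence
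$$Y\cdot\nabla H=\nabla^*Y=\nabla^*R-v\cdot p .$$
Given $q$, the last term is Gaussian. Its modulus exceeds $C\sigma\sqrt\ell$ with probability at most $e^{-\ell}$.

Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put
$$W=\pm\frac{c}{\sigma\sqrt\ell}\,\chi(S/r)\,R .$$
On $\{S\le2r\}$, (9) bounds both $\|\nabla R\|_F$ and $|R|/r$ by $C\sigma\sqrt\ell$. So (10) applies for small $c$. On $\mathcal G$ we have $|W|^2\le C\ell$ and $\nabla^*W=\pm c\,\nabla^*R/(\sigma\sqrt\ell)$. Markov's inequality gives
$$\mu\big(\mathcal G\cap\{|\nabla^*R|>C\sigma\ell^{3/2}\}\big)\le2e^{-\ell}.$$
Altogether, $\mu(F_t>C\sigma\ell^{3/2})\le5e^{-\ell}$. Replacing $\ell$ by $\ell+2\le3\ell$ proves (ii). ∎

### A.2 The Gaussian Defect of the Sine Integrator

**Proof of Lemma 3.** Let $\lambda=\omega^2>0$, and set $y_0=-ip$ and $y_1=\omega q$. The kicks and drifts become the single recurrence
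$$y_{k+1}=y_{k-1}+i\omega b_ky_k,\qquad k=1,\dots,K.$$
The final values of $\omega q$ and $-ip$ are $y_K$ and $y_{K+1}$. If $y_0=y_1$, then (1), applied to complex data, gives
$$y_K-y_{K+1}=i\omega D(\omega^2)\,y_0.\tag{11}$$

Write $\varphi_k=(2k-1)\pi/(2K)$ and $b_*=2\sin(\pi/2K)$. The operator $\partial\Psi(\varphi)=\Psi(\varphi+\pi/K)-\Psi(\varphi-\pi/K)$ sends $\cos j\varphi$ to $-2\sin(j\pi/K)\sin j\varphi$. This multiplier is nonzero for $1\le j<K$. Starting from $\Psi_0=1$, we can therefore find cosine polynomials $\Psi_j$ of degree at most $j$ with
$$\partial\Psi_j=b_*\sin\varphi\;\Psi_{j-1},\qquad1\le j<K.$$

The sequence $\tilde y_k=\sum_{j<K}(i\omega)^j\Psi_j(\varphi_k)$ satisfies the recurrence up to $O(\omega^K)$ as $\omega\to0$. Since $\varphi_0=-\varphi_1$ and $\varphi_{K+1}=2\pi-\varphi_K$, it has $\tilde y_0=\tilde y_1=1+O(\omega)$ and $\tilde y_K=\tilde y_{K+1}$. The exact solution with the same initial values differs from it by $O(\omega^K)$. So (11) gives $\omega D(\omega^2)=O(\omega^K)$.

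On the other hand, when $y_0=y_1=1$, the left side of (11) is a polynomial in $\omega$ with leading term $-(i\omega)^K\prod b_k$. Hence
$$D(\lambda)=\pm\lambda^{(K-1)/2}\prod_k b_k.$$
Evaluating $\zeta^K+1=\prod(\zeta-e^{2i\varphi_k})$ at $\zeta=1$ gives $\prod b_k=2\sin^K(\pi/2K)$. The formula for $\rho$ follows. The last claim of the lemma follows from $(K+1)(\pi/8)^K\le1$.

Finally, $\sum b_k=2$ by telescoping, while $D(0)=0$ says that the even and odd weights have equal sums. Both sums are therefore $1$. ∎

### A.3 The Flow Out of a Set

The proof of Lemma 5 uses the test function $p\cdot\nabla u$, where $u$ approximately solves a Poisson equation. This device comes from the hypocoercivity theory of exact dynamics (Dolbeault, Mouhot and Schmeiser, 2015; Lu and Wang, 2022; Cao, Lu and Wang, 2023). Exploiting approximate invariance along a numerical trajectory follows Chen, Gatmiry and Jiang (2023). Lemma 1 lets us apply these ideas to the interpolated integrator, which need not stay near the exact flow.

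**Proof of Lemma 5.** Work in step units, so that $m\le L\le1$. Norms without a subscript are in $L^2(\mu)$. Let $f=\mathbf 1_E-\pi(E)$, viewed as a function of $z$. Then $|f|\le1$ and $\|f\|^2\ge\pi(E)/2$.

Let $\theta\le1/100$ be an absolute constant, fixed in Step 3. No constant $C$ below depends on it. Put $\ell=\log(2/(\theta^2s))$, so that $e^{-\ell}\le\theta^2\|f\|^2$.

Lemma 1(ii) gives $\|F_t\|_{L^4}\le C\sigma$. By Hölder's inequality and Lemma 1(ii) again, there is a threshold $h=C\sigma\ell^{3/2}\ge\sigma$ such that
$$\|(F_t-h)_+\|\le\sigma e^{-\ell}\quad\text{for all }t.\tag{12}$$
Once $\theta$ is fixed, a small enough $c_0$ ensures that
$$L\le\theta,\qquad Nh\le\theta,\qquad h/\sqrt m\le\theta.\tag{13}$$

*Step 1: approximate invariance.* Let $\Omega$ be the set of interpolated trajectories on $[0,N]$ along which $H$ has total variation at most $2\theta$. Fix $t_0$, and choose the trajectory at random by taking $z_{t_0}\sim\mu$. We claim that it lies outside $\Omega$ with probability at most $3e^{-\ell}$.

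Let $\mathcal I\subseteq[0,N]$ be the largest interval containing $t_0$ on which $|H(z_t)-H(z_{t_0})|\le1$. By volume preservation, the law of $z_t$ restricted to the event $\{t\in\mathcal I\}$ is at most $e\mu$. So (12) and (13) give
$$\mathbb E\int_{\mathcal I}(F_t-h)_+(z_t)\,dt\le e\,\theta e^{-\ell}.$$
Outside an event of probability $3e^{-\ell}$, the integral is at most $\theta$. The variation of $H$ on $\mathcal I$ is then at most $Nh+\theta\le2\theta<1$. By continuity $\mathcal I=[0,N]$, which proves the claim.

From now on $z_0\sim\mu$. The law of $z_t$ restricted to $\Omega$ has a density $\nu_t$ with respect to $\mu$. It equals $e^{H(z_t)-H(z_0)}$ at the time-$t$ points of trajectories in $\Omega$, and vanishes elsewhere. By the claim with $t_0=t$,
$$\nu_t\le e^{2\theta},\qquad\mu\big(|\nu_t-1|>3\theta\big)\le3\theta^2\|f\|^2.\tag{14}$$

*Step 2: the test function.* Let $\mathcal Lu=\operatorname{tr}\nabla^2u-g\cdot\nabla u$. We use two standard facts.

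First, $\mathcal L(C_c^\infty)$ is dense in the mean-zero subspace of $L^2(\pi)$; see Cordero-Erausquin, Fradelizi and Maurey (2004). Second, integration by parts gives, for compactly supported $C^1$ fields $W$ on $\mathbb R^d$,
$$\mathbb E_\pi(W\cdot g-\operatorname{div}W)^2=\mathbb E_\pi\big[W\cdot AW+\operatorname{tr}\big((\nabla W)^2\big)\big].\tag{15}$$

Choose $u\in C_c^\infty$ with $\|\mathcal Lu-f\|\le\|f\|/10$. Equations (15) and (4) give
$$\mathbb E\|\nabla^2u\|_F^2+\mathbb E[\nabla u\cdot A\nabla u]=\|\mathcal Lu\|^2,\qquad\|\nabla u\|\le\|\mathcal Lu\|/\sqrt m.\tag{16}$$
Both expectations are nonnegative, by convexity.

Put $G=p\cdot\nabla u$. Its derivative along the exact flow is $\Gamma=p\cdot\nabla^2u\,p-g\cdot\nabla u$. Given $q$, the variable $\Gamma$ has mean $\mathcal Lu$ and variance $2\|\nabla^2u\|_F^2$. Hence
$$\mathbb E_\mu[f\Gamma]\ge0.9\|f\|^2,\quad\|\Gamma\|\le1.1\sqrt3\,\|f\|,\quad\|G\|\le\frac{1.1\|f\|}{\sqrt m},\quad\|\nabla G\|\le\frac{C\|f\|}{\sqrt m}.\tag{17}$$

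Write $\bar\Lambda=\Lambda_t(A)-I$, and let $v$ be as in Step 5 of Section A.1. Since $\operatorname{div}(\bar\Lambda\nabla u)=\operatorname{tr}(\bar\Lambda\nabla^2u)+v\cdot\nabla u$,
$$Z_t\cdot\nabla G-\Gamma=\big[p\cdot\bar\Lambda\nabla^2u\,p-\operatorname{tr}(\bar\Lambda\nabla^2u)\big]-\big[g\cdot\bar\Lambda\nabla u-\operatorname{div}(\bar\Lambda\nabla u)\big]-v\cdot\nabla u .$$
We bound the three terms using Lemma 1(i) and (16).

- The first is a centered Gaussian quadratic form, with norm at most $CL\|f\|$.
- For the second, apply (15). Since $\bar\Lambda$ commutes with $A\succeq0$, we have $\bar\Lambda A\bar\Lambda\preceq CL^2A$. Also $\|\nabla(\bar\Lambda\nabla u)\|_F\le CL\|\nabla^2u\|_F+C\gamma|\nabla u|$. Its norm is therefore at most $C(L+\gamma/\sqrt m)\|f\|$.
- The third has norm at most $C\sigma\|f\|/\sqrt m$.

By (13),
$$\|Z_t\cdot\nabla G-\Gamma\|\le C\theta\|f\|.\tag{18}$$

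*Step 3: trajectories cross the boundary of $E$.* Let $j_t=\mathbb P\big(\Omega,\ f(z_t)\ne f(z_0)\big)$. By (14) and (17),
$$\mathbb E[\mathbf 1_\Omega f(z_t)\Gamma(z_t)]=\mathbb E_\mu[\nu_tf\Gamma]\ge(0.9-C\theta)\|f\|^2 .$$
Replacing $f(z_t)$ by $f(z_0)$ changes the left side by at most $e^\theta\|\Gamma\|\sqrt{j_t}\le2\|f\|\sqrt{j_t}$. Replacing $\Gamma$ by $Z_t\cdot\nabla G$ then changes it by at most $C\theta\|f\|^2$, by (18).

For the remainder, use $|R_t|\le h+(F_t-h)_+$ and $|f|\le1$. With (12) and (13), these give
$$\mathbb E\big[\mathbf 1_\Omega|f(z_0)|\,|R_t\cdot\nabla G|(z_t)\big]\le C\big(h\|f\|+\sigma e^{-\ell}\big)\|\nabla G\|\le C\theta\|f\|^2 .$$
We can therefore fix $\theta$ so small that, for every $t$,
$$\mathbb E\big[\mathbf 1_\Omega f(z_0)\,(Y_t\cdot\nabla G)(z_t)\big]\ge0.8\|f\|^2-2\|f\|\sqrt{j_t}.$$

The integral of the left side over $[0,N]$ is
$$\mathbb E\big[\mathbf 1_\Omega f(z_0)\,(G(z_N)-G(z_0))\big]\le(1+e^\theta)\|f\|\|G\|\le\frac{3\|f\|^2}{\sqrt m}\le0.3N\|f\|^2 .$$
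So the time average of $\sqrt{j_t}$ is at least $\|f\|/4$. By Jensen's inequality,
$$\frac1N\int_0^Nj_t\,dt\ge\frac{\|f\|^2}{16}\ge\frac{\pi(E)}{32}.\tag{19}$$

*Step 4: crossings are accepted moves.* Let $Q_{n,t}$ be the stationary flow out of $E$ for the Metropolis-adjusted transition with $n$ steps of size $t$. By reversibility, that transition changes $f$ with probability $2Q_{n,t}$.

If $f(z_{n+t})\ne f(z_0)$, then $f$ changes between $z_0$ and $z_n$, or between $z_n$ and $\Theta_tz_n$. On $\Omega$, both of these proposals have acceptance probability at least $e^{-2\theta}$. Using (14) for the law of $z_n$,
$$j_{n+t}\le2e^{2\theta}Q_{n,1}+2e^{4\theta}Q_{1,t}\le4(Q_{n,1}+Q_{1,t}).$$
Average over $n\in\{0,\dots,N-1\}$ and $t\in[0,1]$. The right side becomes $16\int_EP(q,E^c)\,\pi(dq)$, and (19) completes the proof. ∎

### A.4 The Cost of Leapfrog

**Proof of Proposition 7.** Take $V=\frac12q_1^2+\frac12\omega^2\sum_{i\ge2}q_i^2$, with $\omega$ uniform on $[\sqrt\kappa/2,\sqrt\kappa]$. Fix a step size $\epsilon$ and a number of steps $n\ge1$, and put $x=\epsilon\sqrt\kappa$. We bound the stationary mean squared jump of $q_1$. After using $\min(1,e^\Delta)\le e^{\Delta/2}$, the expectation factorizes over the coordinates.

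*The slow coordinate.* Let $q_1'$ be its proposal and $\Delta_1$ its energy error, so that $\mathbb Ee^{\Delta_1}=1$. We claim that
$$\mathbb E\big[(q_1'-q_1)^2e^{\Delta_1/2}\big]\le C\min(1,n^2\epsilon^2).$$
By reversibility and Cauchy–Schwarz, the left side is at most $4\,\mathbb E[q_1^2e^{\Delta_1/2}]\le4\sqrt3$. If $\epsilon=2\sin(\vartheta/2)\le1$, then $q_1'=q_1\cos n\vartheta+p_1\sin n\vartheta/\cos(\vartheta/2)$, and Cauchy–Schwarz gives the bound $Cn^2\epsilon^2$.

*The stiff coordinates.* Put $y=\epsilon\omega$, which is uniform on $[x/2,x]$. In the variables $(\omega q,p)$, the $n$-step matrix has determinant one and equal diagonal entries. Its off-diagonal entries sum to $\pm2r$, where
$$r=\tfrac18\,y^3\,\big|U_{n-1}(1-y^2/2)\big|$$
and $U_{n-1}$ is the Chebyshev polynomial of the second kind. A Gaussian integral shows that the stiff coordinates together contribute the factor
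$$(1+r^2)^{-(d-1)/2}\le(1+dr^2/3)^{-1}.$$

If $y\ge2$, then $r\ge y^2/4$. If $y=2\sin(\vartheta/2)<2$, then $r\ge y^2|\sin n\vartheta|/8$, while $\vartheta\le\pi x/2$ and $dy\le d\vartheta$. The integral of $(1+b\sin^2n\vartheta)^{-1}$ over one period is $\pi/(n\sqrt{1+b})$. Hence the average of the factor over $\omega$ is at most
$$C\Big(1+\frac1{nx}\Big)\min\Big(1,\frac1{x^2\sqrt d}\Big)\le C\Big(1+\frac1{nx}\Big)\frac1{x\,d^{1/4}} .$$

*Conclusion.* We have $\min(1,n^2\epsilon^2)(1+1/(nx))\le2n\epsilon$. So the mean squared jump, averaged over $\omega$, is at most $Cn/(\sqrt\kappa\,d^{1/4})$. After averaging over $(\epsilon,n)$, some $\omega$ has mean squared jump at most $C\,\mathbb E[n]/(\sqrt\kappa\,d^{1/4})$.

For a stationary reversible chain, the mean squared displacement after $k$ transitions is at most $k$ times that after one. This follows from the spectral theorem and the inequality $1-\lambda^k\le k(1-\lambda)$ on $[-1,1]$.

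Start from $\pi$ conditioned on $q_1>1$, whose density is at most $7$. Total variation distance $1/4$ after $k$ transitions requires $q_1<0$ with probability at least $1/4$. The stationary mean squared displacement is then at least $1/28$. Therefore $k\,\mathbb E[n]\ge c\sqrt\kappa\,d^{1/4}$. ∎

## References

Apers, S., Gribling, S. and Szilágyi, D. (2024). Hamiltonian Monte Carlo for efficient Gaussian sampling: long and random steps. *J. Mach. Learn. Res.* 25.

Bennett, W. R. (1932). Transmission network. U.S. Patent 1,849,656.

Beskos, A., Pillai, N., Roberts, G., Sanz-Serna, J. M. and Stuart, A. (2013). Optimal tuning of the hybrid Monte Carlo algorithm. *Bernoulli* 19.

Betancourt, M., Byrne, S. and Girolami, M. (2014). Optimizing the integrator step size for Hamiltonian Monte Carlo. arXiv:1411.6669.

Blanes, S., Casas, F. and Sanz-Serna, J. M. (2014). Numerical integrators for the hybrid Monte Carlo method. *SIAM J. Sci. Comput.* 36.

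Bou-Rabee, N. (2026). Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322.

Calvo, M. P., Sanz-Alonso, D. and Sanz-Serna, J. M. (2021). HMC: avoiding rejections by not using leapfrog and some results on the acceptance rate. arXiv:1912.03253.

Cao, Y., Lu, J. and Wang, L. (2023). On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.* 247.

Chen, F., Chewi, S., Lu, J. and Zhang, M. S. (2026a). Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.

Chen, F., Chewi, S., Lu, J. and Zhang, M. S. (2026b). Smoothed Picard Hamiltonian Monte Carlo. arXiv:2609.06906.

Chen, Y., Gatmiry, K. and Jiang, M. (2023). When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724, revised version.

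Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214.

Dolbeault, J., Mouhot, C. and Schmeiser, C. (2015). Hypocoercivity for linear kinetic equations conserving mass. *Trans. Amer. Math. Soc.* 367.

Duane, S., Kennedy, A. D., Pendleton, B. J. and Roweth, D. (1987). Hybrid Monte Carlo. *Phys. Lett. B* 195.

Lee, Y. T., Shen, R. and Tian, K. (2021). Lower bounds on Metropolized sampling methods for well-conditioned distributions. *NeurIPS* 34.

Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4.

Lu, J. and Wang, L. (2022). On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *Ann. Appl. Probab.* 32.

Neal, R. M. (2011). MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*. CRC Press.

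Oberdörster, S. (2026). High-probability uniform mixing via Dobrushin contraction and accelerated Hamiltonian Monte Carlo. arXiv:2611.21305.

OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.

Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15.

Shahbaba, B., Lan, S., Johnson, W. O. and Neal, R. M. (2014). Split Hamiltonian Monte Carlo. *Stat. Comput.* 24.
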